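\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[Zero-sum games of mean-field type with measurable coefficients]{Value and particle approximation of zero-sum games of mean-field type with measurable coefficients}
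\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{91A15, 49N80, 60H10, 60K35}
\keywords{mean-field, zero-sum game, Isaacs' condition, backward SDEs, calibration, rate of convergence}

\begin{abstract}
We prove that a zero-sum stochastic differential game of mean-field type, in weak formulation with uncontrolled non-degenerate noise, has a value under the pointwise Isaacs condition if the players may react to the law of the state at finitely many dates. The drift and the bounded payoffs are merely measurable in the path, continuous in the actions and Lipschitz in the marginal law for the total variation. Without this reaction to the law, even the variance game may have no value. When the coefficients are bounded and state-dependent, the diffusion coefficient is regular and uniformly elliptic, and the law enters in a Lipschitz way through a bounded Borel kernel, the values of the $N$-particle games converge at the optimal rate $N^{-1/2}$ in every dimension.
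\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This work concerns a zero-sum game between two players who act on the drift of a diffusion of mean-field type. Their controls $u$ and $v$ are adapted functionals of the path, with values in compact metric spaces $U$ and $V$. The state is the weak solution of
\begin{equation}\label{sde}
dx_t=f(t,x_.,P^{u,v}_t,u_t,v_t)dt+\sigma(t,x_.)dW^{u,v}_t,\qquad x_0=\xi\in\R^d,
\end{equation}
where $P^{u,v}_t$ is the law of $x_t$, and the first player pays the second one
\begin{equation}\label{payoff}
J(u,v):=E^{u,v}\Big[\int_0^Th(t,x_.,P^{u,v}_t,u_t,v_t)dt+g(x_.,P^{u,v}_T)\Big].
\end{equation}

In the absence of mean-field terms, Hamad\`ene and Lepeltier \cite{HL} used backward stochastic differential equations (BSDEs) to find a saddle-point under the pointwise Isaacs condition. Their drift and payoffs are only measurable in the path. Djehiche and Hamad\`ene \cite{DH} studied \eqref{sde}--\eqref{payoff} with coefficients which are Lipschitz for the total variation. They obtain a saddle-point when one pair of controls attains essential extrema, taken over all control processes, of both the Hamiltonian and the terminal payoff. Li and Min \cite{LM} obtain saddle-point inequalities up to an error term. This leaves open what the pointwise Isaacs condition gives by itself.

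For controls against controls it does not give a value, even when $J$ is a variance (Example \ref{ex-var}). A control sees one path, and it cannot respond to what the opponent does to the law. We therefore let the players observe the law of the past path at finitely many dates of their choice. Our first result, Theorem \ref{thm-value}, is that \emph{the game then has a value, under the pointwise Isaacs condition and the standing assumptions of \cite{DH}}. These are: $\sigma$ is Lipschitz and invertible, $f$ has linear growth, $h$ and $g$ are bounded, and $f,h,g$ are Lipschitz in the marginal law for the total variation. We also need continuity in the actions. The functions $f,h,g$ may depend on the whole past in a merely measurable way.

Existence of a value is known for Markovian games with data that are regular in the state and for a Wasserstein distance. Cosso and Pham \cite{CP} derive the Bellman--Isaacs equations and deduce a value from a generalized Isaacs condition. Daudin, Jackson and Seeger \cite{DJS} prove a comparison principle for non-convex Hamiltonians on the torus, together with the convergence of the $N$-particle games. Averboukh \cite{Av} treats deterministic dynamics. These arguments rely on continuity in the state, which is absent here.

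Our second result identifies the value as a limit of saddle-point values in the sense of \cite{HL}. Suppose that $\sigma$ is a regular, uniformly elliptic function of $(t,x_t)$, and that $f,h,g$ are bounded and of the form
$$
\phi\Big(t,x_t,\int\kappa(t,x_t,y)P^{u,v}_t(dy),u_t,v_t\Big),
$$
with $\phi$ Lipschitz in its third argument and $\kappa$ an \emph{arbitrary bounded Borel kernel}. This includes finitely many bounded Borel statistics, rank-based interactions and interactions with a sharp cut-off. Let $Y^N_0$ be the value of the game with $N$ particles, in which both players see and control every particle. Theorem \ref{thm-rate} states that, under the Isaacs condition, \emph{$Y^N_0$ is within $CN^{-1/2}$ of the value of the mean-field game}. The exponent is optimal and does not depend on the dimension.

Rates of convergence have mostly been studied for one player, following the qualitative results of \cite{La17}. An algebraic rate was obtained in \cite{CDJS}; see also \cite{CDJM}, and \cite{BCC} for interactions through finitely many moments. Daudin, Delarue and Jackson \cite{DDJ} obtain $N^{-1/2}$ for a convex Hamiltonian and data whose required smoothness grows with $d$. Munoz \cite{Mu} obtains the optimal rate $N^{-1/d}$, $d\ge3$, for costs which are Lipschitz for the $1$-Wasserstein distance. A rate by viscosity methods, for regular data, is in \cite{BEZ}. For bounded measurable kernels, propagation of chaos is known for uncontrolled systems \cite{JW,La18}. We know of no earlier convergence result for games with discontinuous interaction.

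Both proofs compare two plays of the game, as in the guide method of Krasovskii and Subbotin \cite{KS}. We steer the first player in one play and the second player in the other. Both use the saddle-point of the Hamiltonian evaluated at a common \emph{forecast} of the process $Z$ of a BSDE. The data of this BSDE depend on how the two plays will unfold, and hence on the forecasts. We break this circle by randomizing the forecasts so that they are nearly equal to the conditional expectation of what they predict. For the particle system an extra error appears, because $Z$ is correlated with the noises. We bound it by a Rademacher complexity, which the BSDE propagates with only a bounded loss.

Several ingredients are adapted from other fields. Calibrated forecasts go back to Foster and Vohra \cite{FV}; their construction by a fixed point is in \cite{KF}, and their link with approachability is surveyed in \cite{Pe}. A random adjoint state also appears in Evans' adjoint method \cite{Ev}. Lemma \ref{lem-compact} uses the method of \cite{FP,DR}. The propagation of complexity resembles the bounds for layered function classes in \cite{BM}. Lemma \ref{lem-dom} is a diffusion counterpart of the coupling for smoothed adversaries in \cite{HRS}, and the splitting argument in Proposition \ref{prop-sample} is a standard device for sampling matrices, see e.g.\ \cite{RV}.

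Section \ref{sec-prelim} contains the assumptions and the properties of the controlled laws. Section \ref{sec-forecast} gives two lemmas on forecasts. We prove the existence of the value in Section \ref{sec-game} and the rate of convergence in Section \ref{sec-particles}.

\section{Preliminaries}\label{sec-prelim}

Let $x$ be the coordinate process on $\Om:=\mathcal C([0,T];\R^d)$, and put $|w|_t:=\sup_{s\le t}|w_s|$. The set $\mathcal P(\R^d)$ of probability measures carries the Borel $\sigma$-field of weak convergence. We write $\la\mu,\varphi\ra:=\int\varphi\,d\mu$, and $d(\mu,\nu)$ is the total mass of $|\mu-\nu|$. The constant $C$ may change from line to line. We assume:
\begin{itemize}
\item[(A)] $\sigma:[0,T]\times\Om\to\R^{d\times d}$ is progressively measurable and invertible, and for some $p_0\ge0$,
\begin{gather*}
|\sigma(t,w)-\sigma(t,\bar w)|\le C|w-\bar w|_t,\\
|\sigma(t,w)|\le C(1+|w|_t),\qquad|\sigma^{-1}(t,w)|\le C(1+|w|_t)^{p_0}.
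\end{gather*}
\end{itemize}
Let $P$ be the law of the solution of $dx_t=\sigma(t,x_.)dW_t$, $x_0=\xi$. The completed filtration $(\F_t)$ of $x$ is also that of the Brownian motion $W$. We denote by $\U$ and $\V$ the sets of progressively measurable processes with values in $U$ and $V$. The coefficients satisfy:
\begin{itemize}
\item[(B1)] $f$ and $h$ are Borel functions on $[0,T]\times\Om\times\mathcal P(\R^d)\times U\times V$, with values in $\R^d$ and $\R$. At time $t$ they depend on $w$ only through $w_{\cdot\wedge t}$. The function $g$ is Borel on $\Om\times\mathcal P(\R^d)$.
\item[(B2)] $f,h,g$ are Lipschitz in $\mu$ for the distance $d$, uniformly in the other variables, and $f,h$ are continuous in $(u,v)$.
\item[(B3)] $|f(t,w,\mu,u,v)|\le C(1+|w|_t)$, and $h,g$ are bounded.
\end{itemize}
Set $\theta:=\sigma^{-1}f$ and $\ch(t,w,\mu,z,u,v):=z\cdot\theta(t,w,\mu,u,v)+h(t,w,\mu,u,v)$. The \emph{Isaacs condition} is
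\begin{itemize}
\item[(I)] for all $(t,w,\mu,z)$,
$$
H(t,w,\mu,z):=\min_{u\in U}\max_{v\in V}\ch(t,w,\mu,z,u,v)=\max_{v\in V}\min_{u\in U}\ch(t,w,\mu,z,u,v).
$$
\end{itemize}
Under (I), measurable selection gives non-anticipative Borel functions $\hat u,\hat v$ of $(t,w,\mu,z)$ such that
\begin{equation}\label{selectors}
\ch(t,w,\mu,z,\hat u,v)\le H(t,w,\mu,z)\le\ch(t,w,\mu,z,u,\hat v),\qquad(u,v)\in U\times V.
\end{equation}

By \cite[Theorem 3.1]{DH}, for every $(u,v)\in\U\times\V$ there is a unique probability $P^{u,v}$ such that
$$
dP^{u,v}=L^{u,v}_TdP,\qquad L^{u,v}:=\mathcal E\Big(\int_0^\cdot\theta(s,x_.,P^{u,v}_s,u_s,v_s)dW_s\Big).
$$
It solves \eqref{sde}, and $\sup_{u,v}E^{u,v}[|x|_T^p]<\infty$ for every $p$. Let $D_t$ denote the total variation distance on $\F_t$. If $Q,Q'$ are two such Girsanov transforms, with integrands $\theta_r,\theta'_r$, and if they agree on $\F_s$, Pinsker's inequality gives
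\begin{equation}\label{pinsker}
D_t(Q,Q')^2\le E_Q\Big[\int_s^t|\theta_r-\theta'_r|^2dr\Big].
\end{equation}
When the two pairs of controls agree on $[s,t)$, the right-hand side is at most $C\int_s^tD_r(Q,Q')^2dr$. Gronwall's lemma then yields the following \emph{flow property}: the restriction of $P^{u,v}$ to $\F_t$ is determined by its restriction to $\F_s$ and by the controls on $[s,t)$.

\begin{lemma}\label{lem-compact}
Assume (A) and (B1)--(B3). The flows $(P^{u,v}_t)_{0<t\le T}$, $(u,v)\in\U\times\V$, form a relatively compact set of continuous maps from $(0,T]$ to $(\mathcal P(\R^d),d)$, for locally uniform convergence.
\end{lemma}

\begin{proof}
Let $m:=P^{u,v}_t$, $0<\eta\le t$ and $s:=t-\eta$. Put
$$
y:=x_s+\int_s^t\sigma(r,x_{\cdot\wedge s})dW^{u,v}_r .
$$
By (A), (B3) and the moment bounds, $E^{u,v}|x_t-y|\le C\eta$. Given $\F_s$, the variable $y$ is Gaussian with covariance at least $C^{-1}\eta(1+|x|_s)^{-2p_0}I$. Its law therefore has a density $m'$ with $\|\nabla m'\|_{L^1}\le C\eta^{-1/2}$. Let $\mathsf n_r$ be the centered Gaussian density with covariance $r^2I$. Then
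$$
d(m*\mathsf n_r,m'*\mathsf n_r)\le C\eta/r,\qquad d(m'*\mathsf n_r,m')\le Cr\eta^{-1/2}.
$$
With $\eta=r^{4/3}$ this gives $d(m*\mathsf n_r,m*\mathsf n_{r/2})\le Cr^{1/3}$. Summing over $r,r/2,r/4,\dots$, we obtain
$$
d(P^{u,v}_t,P^{u,v}_t*\mathsf n_r)\le Cr^{1/3}\qquad\text{whenever }r^{4/3}\le t.
$$
For fixed $r$, the measures $P^{u,v}_t*\mathsf n_r$ form a totally bounded set by tightness. Moreover $d(P^{u,v}_t*\mathsf n_r,P^{u,v}_s*\mathsf n_r)\le C|t-s|^{1/2}/r$. The Arzel\`a--Ascoli theorem concludes the proof.
\end{proof}

We denote by $\M$ the closure of this set of flows. Every $\mu\in\M$ satisfies $\mu_t\ll P_t:=P\circ x_t^{-1}$.

\section{Calibrated forecasts}\label{sec-forecast}

A partition $\pi$ is a sequence $0=t_0<\dots<t_n=T$. Its cells are $I_k:=[t_k,t_{k+1})$ and its mesh is $|\pi|$. Let $\mathbb X$ be a separable Banach space and $\mathbb B:=L^1(0,T;\mathbb X)$. For $\zeta\in\mathbb B$ we set $\|\zeta\|_k:=\int_{I_k}\|\zeta_t\|_{\mathbb X}dt$, so that $\|\zeta\|_{\mathbb B}=\sum_k\|\zeta\|_k$.

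In the first lemma, $\zeta^a$ should be thought of as the outcome produced by announcing the forecast $a$.

\begin{lemma}\label{lem-fix}
Let $A\subset\mathbb B$ be finite and fix $k$. For every family $(\zeta^a)_{a\in A}$ in $\mathbb B$ there is a probability $p$ on $A$ which charges only points of $A$ that are nearest, for $\|\cdot\|_k$, to $\sum_ap(a)\zeta^a$. It can be chosen as a Borel function of $(\zeta^a)_{a\in A}$.
\end{lemma}

\begin{proof}
Map $p$ to the set of probabilities carried by the points nearest to $\bar\zeta:=\sum_ap(a)\zeta^a$. This correspondence has a closed graph and non-empty convex values, so Kakutani's theorem gives a fixed point. The fixed points are the zeros of $\sum_ap(a)\|a-\bar\zeta\|_k-\min_a\|a-\bar\zeta\|_k$. This function is continuous in $(p,(\zeta^a))$, and the Kuratowski--Ryll-Nardzewski theorem gives a Borel selection.
\end{proof}

\begin{lemma}\label{lem-cal}
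Let $B\subset\mathbb B$ be finite and $\e>0$. There are $\delta>0$ and a finite subset $A$ of the convex hull of $B$ with the following property. Let $|\pi|\le\delta$, let $(\G_k)_{0\le k\le n}$ be a filtration with conditional expectations $\bE_k$, and let $\zeta$ be an integrable $\mathbb B$-valued random variable. If each $a_k$ is a random point of $A$ which is a.s.\ nearest to $\bE_k\zeta$ for $\|\cdot\|_k$, then
$$
\sum_{k<n}\bE\|\bE_{k+1}\zeta-a_k\|_k\le3\,\bE[\operatorname{dist}_{\mathbb B}(\zeta,B)]+\e.
$$
\end{lemma}

\begin{proof}
Let $A$ consist of the convex combinations of $B$ whose weights are multiples of $1/j$, where $j$ is an integer. We have
$$
\|\bE_{k+1}\zeta-a_k\|_k\le\|\bE_{k+1}\zeta-\bE_k\zeta\|_k+\min_{a\in A}\|\bE_k\zeta-a\|_k.
$$
Replace $\zeta$ on the right by a nearest point $\tilde\zeta\in B$. By Jensen's inequality, this changes the sum of the expectations by at most $3\bE\|\zeta-\tilde\zeta\|_{\mathbb B}$. Now $\bE_k\tilde\zeta=\sum_bM^b_kb$, where $M^b_k:=\bP(\tilde\zeta=b\,|\,\G_k)$ is a martingale with values in $[0,1]$. The remaining sum is thus at most
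$$
\sum_{b\in B}\sum_k\big(\bE|M^b_{k+1}-M^b_k|+j^{-1}\big)\|b\|_k\le\sum_{b\in B}\Big(\big(\|b\|_{\mathbb B}\max_k\|b\|_k\big)^{1/2}+j^{-1}\|b\|_{\mathbb B}\Big),
$$
by the Cauchy--Schwarz inequality and the orthogonality of martingale increments. This is at most $\e$ for $j$ large and $|\pi|$ small.
\end{proof}

\section{The zero-sum game}\label{sec-game}

\begin{definition}
A \emph{strategy} $\alpha$ of the first player consists of a partition and of maps $\alpha_k$ which associate with each probability on $\F_{t_k}$ a $U$-valued control on $I_k$. The control used on $I_k$ is $\alpha_k(P^{u,v}|_{\F_{t_k}})$. Strategies $\beta$ of the second player are defined likewise.
\end{definition}

The control used on $I_k$ is still a functional of the path, and the elements of $\U$ and $\V$ are the strategies with $n=1$. By the flow property and induction along the union of their partitions, two strategies determine a unique pair of controls. We write $J(\alpha,\beta)$ for its payoff and set
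$$
\overline J:=\inf_\alpha\sup_\beta J(\alpha,\beta),\qquad\underline J:=\sup_\beta\inf_\alpha J(\alpha,\beta).
$$
Following \cite{Fr71}, we also introduce
$$
J^+_\pi:=\inf_{u^0}\sup_{v^0}\cdots\inf_{u^{n-1}}\sup_{v^{n-1}}J(u,v),\qquad J^-_\pi:=\sup_{v^0}\inf_{u^0}\cdots\sup_{v^{n-1}}\inf_{u^{n-1}}J(u,v),
$$
where $u^k,v^k$ are the restrictions of the controls to $I_k$. A \emph{reply} on $\pi$ is a map from the controls of one player to those of the other such that, for every $k$, the output on $[0,t_{k+1})$ depends only on the input on $[0,t_{k+1})$.

\begin{lemma}\label{lem-dpp}
Assume (A) and (B1)--(B3). For every $\pi$ we have $J^-_\pi\le\underline J\le\overline J\le J^+_\pi$. For every $\e>0$ there are replies $u\mapsto v[u]$ and $v\mapsto u[v]$ on $\pi$ such that, for all $u$ and $v$,
$$
J(u,v[u])\ge J^+_\pi-\e,\qquad J(u[v],v)\le J^-_\pi+\e.
$$
\end{lemma}

\begin{proof}
By the flow property, the payoff earned after $t_k$ depends on the earlier controls only through $Q=P^{u,v}|_{\F_{t_k}}$. The iterated inf-sup of this payoff from stage $k$ on is therefore a function $\Psi_k(Q)$, and
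$$
\Psi_k(Q)=\inf_{u^k}\sup_{v^k}\Big\{E^{u,v}\Big[\int_{I_k}h\,dt\Big]+\Psi_{k+1}(P^{u,v}|_{\F_{t_{k+1}}})\Big\}.
$$
Choosing $\alpha_k(Q)$ to be $\e/n$-optimal in the infimum gives $\overline J\le J^+_\pi+\e$. Choosing $v^k$ to be $\e/n$-optimal in the supremum, given $Q$ and $u^k$, defines $v[u]$. The statements on $J^-_\pi$ are symmetric, and $\underline J\le\overline J$ always holds.
\end{proof}

\begin{theorem}[Existence of a value]\label{thm-value}
Assume (A), (B1)--(B3) and (I). Then $J^+_\pi-J^-_\pi\to0$ as $|\pi|\to0$. In particular, the game has a value $J^*:=\overline J=\underline J$, and for every $\e>0$ both players have $\e$-optimal strategies on every sufficiently fine partition.
\end{theorem}

\subsection{Reduction to bounded coefficients}
Multiply $f$ and $h$ by $\mathbf 1_{\{|w|_t\le R\}}$. This preserves (B1)--(B3) and (I). Fix $(u,v)$, and let $Q,Q^R$ be the laws in the original and in the truncated game. By \eqref{pinsker} and the moment bounds,
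$$
D_t(Q,Q^R)^2\le C\int_0^tD_s(Q,Q^R)^2ds+CE_Q\big[(1+|x|_T)^{2p_0+2}\mathbf 1_{\{|x|_T>R\}}\big].
$$
Hence $D_T(Q,Q^R)\le C/R$. The payoff changes by at most $C/R$ uniformly in $(u,v)$, and so do $J^\pm_\pi$ uniformly in $\pi$.

It is thus enough to prove Theorem \ref{thm-value} when $\theta,h,g$ are bounded by a constant $K$ and are $K$-Lipschitz in $\mu$. We assume this from now on. Writing $\|\cdot\|_2$ for the norm of $L^2:=L^2(\Om,\F_T,P)$, we then have
\begin{equation}\label{L2}
E^{u,v}|\Gamma|\le K_0\|\Gamma\|_2,\qquad K_0:=e^{K^2T/2}.
\end{equation}
We shall evaluate $\hat u,\hat v$ at a forecast $a$ of $z$ and at a delayed value $\bar\nu$ of the law $\nu$. If $\hat u,\hat v$ are taken at $(t,w,\bar\nu,a)$, then \eqref{selectors} gives, for all $u,v$,
\begin{equation}\label{approx-saddle}
\ch(t,w,\nu,z,\hat u,v)-2r\le H(t,w,\nu,z)\le\ch(t,w,\nu,z,u,\hat v)+2r,
\end{equation}
where $r:=K|z-a|+K(1+|z|)d(\nu,\bar\nu)$. Indeed, replacing $(\nu,z)$ by $(\bar\nu,a)$ changes $\ch$ and $H$ by at most $r$.

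\subsection{BSDEs with randomly revealed data}
Let $\mathbb H$ be the space of progressively measurable $\R^d$-valued processes with $\|Z\|_{\mathbb H}^2:=\int_0^T\|Z_t\|_2^2dt<\infty$. For $\Gamma\in L^2$, define $\nabla\Gamma\in\mathbb H$ by $\Gamma=E[\Gamma]+\int_0^T\nabla_t\Gamma\,dW_t$.

Fix $\e\in(0,1)$ and let $\chi(s):=\max(-1,\min(s,1))$. For $c=(\mu,\nu)\in\M^2$ put
$$
\varphi^c_t:=\chi\Big(\frac1\e\,\frac{d(\mu_t-\nu_t)}{dP_t}\Big),
$$
using jointly Borel versions of the densities. Since $s\chi(s/\e)\ge|s|-\e$,
\begin{equation}\label{sign}
\la\mu_t-\nu_t,\varphi^c_t\ra\ge d(\mu_t,\nu_t)-\e.
\end{equation}
For a square integrable random vector $z$, set $\lambda(z):=K(1+K_0\|z\|_2)$ and
\begin{align*}
F^c(t,z)&:=H(t,x_.,\nu_t,z)+\lambda(z)\varphi^c_t(x_t),\\
\Xi^c(Z)&:=g(x_.,\nu_T)+K\varphi^c_T(x_T)+\int_0^TF^c(t,Z_t)dt,\qquad Z\in\mathbb H.
\end{align*}
The maps $F^c(t,\cdot)$ are Lipschitz for $\|\cdot\|_2$ and $\|F^c(t,0)\|_2\le C$, with constants that depend only on $K$ and $T$. If $c'=(\mu',\nu')$, then
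$$
\|\varphi^c_t(x_t)-\varphi^{c'}_t(x_t)\|_2^2\le2\e^{-1}\big(d(\mu_t,\mu'_t)+d(\nu_t,\nu'_t)\big).
$$
Hence $(c,z)\mapsto F^c(t,z)\in L^2$ is continuous for each $t>0$, and the terminal term of $\Xi^c$ is continuous in $c$.

A \emph{scenario} consists of a partition, a finite probability space with a filtration $(\G_k)_{0\le k\le n}$, and a random element $c$ of $\M^2$ on that space. Its expectation $\bE$ should not be confused with $E$. For a random element $\Gamma$ of $L^2$, define
$$
(\Pi\Gamma)_t:=\bE_{k+1}[\nabla_t\Gamma],\qquad t\in I_k.
$$

\begin{proposition}\label{prop-tree}
In every scenario the system
\begin{equation}\label{tree}
\Gamma=\Xi^c(Z),\qquad Z=\Pi\Gamma
\end{equation}
has a unique solution, and $\bE\|Z\|^2_{\mathbb H}\le C$, where $C$ depends only on $K$ and $T$. For every $\eta>0$ there is a finite set $B\subset L^2$, which does not depend on the scenario, such that $\bE[\operatorname{dist}_{L^2}(\Gamma,B)^2]\le\eta^2$.
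\end{proposition}

\begin{proof}
For a progressively measurable $F$ and $\gamma>0$, It\^o's formula applied to $e^{\gamma t}E[\int_t^TF_sds\,|\,\F_t]^2$ gives the usual estimate
$$
\int_0^Te^{\gamma t}\Big\|\nabla_t\int_0^TF_sds\Big\|_2^2dt\le\frac1\gamma\int_0^Te^{\gamma t}\|F_t\|_2^2dt.
$$
Together with Jensen's inequality, it shows that $Z\mapsto\Pi\,\Xi^c(Z)$ is a $\frac12$-contraction for the norm $(\bE\int_0^Te^{\gamma t}\|Z_t\|_2^2dt)^{1/2}$, for some $\gamma=\gamma(K,T)$. This proves the first assertion. It also shows that the iterates $\Gamma^0:=0$, $\Gamma^{j+1}:=\Xi^c(\Pi\Gamma^j)$ converge to $\Gamma$ in mean square, uniformly over all scenarios.

It remains to prove the second assertion for each $\Gamma^j$, which we do by induction. Let $B$ be a finite set which works for $\Gamma^j$ and $\eta$, and let $\tilde\Gamma\in B$ be nearest to $\Gamma^j$. Then
$$
\bE\|\Gamma^{j+1}-\Xi^c(\Pi\tilde\Gamma)\|_2^2\le C\,\bE\|\Gamma^j-\tilde\Gamma\|^2_2\le C\eta^2.
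$$
So it suffices to show that all possible values of $\Xi^c(\Pi\tilde\Gamma)$, over all scenarios, form a relatively compact subset of $L^2$.

The terminal term lies in a compact set by Lemma \ref{lem-compact}. Next, $(\Pi\tilde\Gamma)_t$ belongs to the convex hull of $\{\nabla_tb:b\in B\}$. Hence $F^c(t,(\Pi\tilde\Gamma)_t)$ lies in a compact set $\mathcal K_t\subset L^2$ which does not depend on the scenario. The elements of $\mathcal K_t$ have norm at most $C(1+\sum_b\|\nabla_tb\|_2)$, which is integrable in $t$. Let $(F^i)_i$ be any sequence of measurable selections of $(\mathcal K_t)$, and let $R_l$ be orthogonal projections of finite rank increasing to the identity. By dominated convergence,
$$
\sup_i\Big\|(I-R_l)\int_0^TF^i_tdt\Big\|_2\le\int_0^T\sup_i\|(I-R_l)F^i_t\|_2dt\longrightarrow0\quad\text{as }l\to\infty.
$$
The bounded sequence $(\int_0^TF^i_tdt)_i$ is therefore relatively compact.
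\end{proof}

\subsection{Existence of the value}

\begin{proof}[Proof of Theorem \ref{thm-value}]
Fix $\e\in(0,1)$. In this proof $C$ depends only on $K$ and $T$. Let $B$ be given by Proposition \ref{prop-tree} with $\eta=\e$. Apply Lemma \ref{lem-cal} to the set $\nabla B$, with $\mathbb X=L^2(P;\R^d)$, to obtain $A\subset\mathbb H$ and $\delta$. By Lemma \ref{lem-compact}, every sufficiently fine partition $\pi$ satisfies $|\pi|\le\delta$ and
\begin{equation}\label{delay}
\sum_k\int_{I_k}d(P^{u,v}_t,P^{u,v}_{t_k})^2dt\le\e^2\qquad\text{for all }u,v.
\end{equation}
Fix such a partition and the replies of Lemma \ref{lem-dpp}.

\emph{Step 1: two plays.} With each word $a=(a_0,\dots,a_{n-1})\in A^n$ we associate two pairs of controls $(u,v)$ and $(u',v')$, with flows $\mu_t:=P^{u,v}_t$ and $\nu_t:=P^{u',v'}_t$. They are defined cell by cell: for $t\in I_k$,
$$
u_t:=\hat u(t,x_.,\nu_{t_k},a_k(t)),\qquad v'_t:=\hat v(t,x_.,\nu_{t_k},a_k(t)),
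$$
and $v:=v[u]$, $u':=u[v']$. Up to time $t_{k+1}$ these objects depend only on $(a_0,\dots,a_k)$. For every word,
\begin{equation}\label{plays}
J(u,v)\ge J^+_\pi-\e,\qquad J(u',v')\le J^-_\pi+\e.
\end{equation}
Let $c:=(\mu,\nu)$ and $\G_k:=\sigma(a_0,\dots,a_{k-1})$.

\emph{Step 2: the law of the forecasts.} We construct transition probabilities $p_k(\,\cdot\,|a_0,\dots,a_{k-1})$ on $A$, together with the solution $Z$ of \eqref{tree}, by backward induction on $k$. Suppose that $p_{k+1},\dots,p_{n-1}$ are known, and that $Z$ is known on $[t_{k+1},T]$ for every word. Then $\bE_{k+1}$ is defined. An $\F_{t_k}$-measurable variable has $\nabla_t=0$ on $I_k$, so on this cell \eqref{tree} reads
$$
Z_t=\nabla_t\Big(\int_{I_k}F^c(s,Z_s)ds+\bE_{k+1}\Big[g(x_.,\nu_T)+K\varphi^c_T(x_T)+\int_{t_{k+1}}^TF^c(s,Z_s)ds\Big]\Big).
$$
For each $(a_0,\dots,a_k)$ this has a unique solution on $I_k$, by the same contraction as above, and it does not involve $p_0,\dots,p_k$. For each $(a_0,\dots,a_{k-1})$, we define $p_k$ by applying Lemma \ref{lem-fix} to the family $Z\mathbf 1_{I_k}$ indexed by $a_k\in A$.

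This produces a scenario on $A^n$ and the solution $(\Gamma,Z)$ of \eqref{tree} in it. On $I_k$ we have $\bE_k\nabla\Gamma=\bE_kZ$, so $a_k$ is a.s.\ nearest to $\bE_k\nabla\Gamma$ for $\|\cdot\|_k$. Lemma \ref{lem-cal} with $\zeta=\nabla\Gamma$ gives $\sum_k\bE\|Z-a_k\|_k\le C\e$. For $t\in I_k$ put
$$
r_t:=K|Z_t-a_k(t)|+K(1+|Z_t|)d(\nu_t,\nu_{t_k}).
$$
Using \eqref{delay} and the bound on $\bE\|Z\|_{\mathbb H}^2$, we obtain
\begin{equation}\label{error}
\bE\int_0^T\|r_t\|_2dt\le C\e.
\end{equation}

\emph{Step 3: comparison of the payoffs.} Let $\theta_t,h_t$ and $\theta'_t,h'_t$ be the coefficients along the two plays. By \eqref{approx-saddle},
\begin{equation}\label{two-ineq}
\begin{aligned}
Z_t\cdot\theta_t+h_t&\le H(t,x_.,\nu_t,Z_t)+2r_t+K(1+|Z_t|)d(\mu_t,\nu_t),\\
Z_t\cdot\theta'_t+h'_t&\ge H(t,x_.,\nu_t,Z_t)-2r_t.
\end{aligned}
\end{equation}
For each word, $\int_0^\cdot\nabla_t\Gamma\,dW^{u,v}_t$ is a $P^{u,v}$-martingale, by \eqref{L2} and the Burkholder--Davis--Gundy inequality. Hence
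$$
E^{u,v}[\Gamma]=E[\Gamma]+\int_0^TE[L^{u,v}_t\theta_t\cdot\nabla_t\Gamma]dt.
$$
For $t\in I_k$, the factor $L^{u,v}_t\theta_t$ depends only on $(a_0,\dots,a_k)$. Under $\bE$ we may therefore replace $\nabla_t\Gamma$ by $Z_t$. The same holds for the second play. With $y:=\bE E[\Gamma]$, this means that
\begin{equation}\label{identity}
\bE E^{u,v}\Big[\Gamma-\int_0^TZ_t\cdot\theta_tdt\Big]=y=\bE E^{u',v'}\Big[\Gamma-\int_0^TZ_t\cdot\theta'_tdt\Big].
\end{equation}
Insert $\Gamma=\Xi^c(Z)$ in \eqref{identity}. We use \eqref{two-ineq} and \eqref{error}, together with the bounds $K\,E^{u,v}[1+|Z_t|]\le\lambda(Z_t)$ and $g(x_.,\mu_T)\le g(x_.,\nu_T)+Kd(\mu_T,\nu_T)$. This yields
\begin{align*}
\bE J(u,v)&\le y+C\e+K\,\bE\big[d(\mu_T,\nu_T)-\la\mu_T,\varphi^c_T\ra\big]\\
&\qquad+\bE\int_0^T\lambda(Z_t)\big(d(\mu_t,\nu_t)-\la\mu_t,\varphi^c_t\ra\big)dt,\\
\bE J(u',v')&\ge y-C\e-K\,\bE\la\nu_T,\varphi^c_T\ra-\bE\int_0^T\lambda(Z_t)\la\nu_t,\varphi^c_t\ra dt.
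\end{align*}
Subtracting and using \eqref{sign}, we get $\bE[J(u,v)-J(u',v')]\le C\e$. By \eqref{plays}, $J^+_\pi-J^-_\pi\le C\e$. The other assertions follow from Lemma \ref{lem-dpp} and its proof.
\end{proof}

\subsection{Two examples}
Take $d=1$, $\xi=0$, $\sigma=1$, $U=V=[-1,1]$, $f=u+v$ and $h=0$. Then (I) holds with $H=0$. Let $\operatorname{sgn}:=\mathbf 1_{[0,\infty)}-\mathbf 1_{(-\infty,0)}$ and $m(u,v):=E^{u,v}[\operatorname{sgn}x_T]$.

\begin{example}[The players must be able to react to the law]\label{ex-var}
Let $J(u,v)=1-m(u,v)^2$ be the variance of $\operatorname{sgn}x_T$. The answer $v=-u$ shows that $\inf_{\U}\sup_{\V}J=1$. On the other hand, $\operatorname{sgn}x_T=\int_0^TG_tdx_t$ for a deterministic function $G_t=G(t,x_t)$ of the state, with $0<G_t\le C(T-t)^{-1/2}$. Hence $m(u,v)=E[L^{u,v}_T\int_0^T(u_t+v_t)G_tdt]$.

Fix $v$, and put $S:=\int_0^TG_tdt$ and $L:=\min(L^{1,v}_T,L^{-1,v}_T)$. We have $E[1/L]\le2e^{4T}$. Since $1\pm v_t\ge0$, the Cauchy--Schwarz inequality gives
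$$
m(1,v)-m(-1,v)\ge2E[LS]\ge e^{-4T}\big(E\sqrt S\big)^2>0.
$$
This bound does not depend on $v$, so $\sup_{\V}\inf_{\U}J<1$. The game in $\U\times\V$ has no value.
\end{example}

\begin{example}[The marginals cannot be replaced by the law of the path]
Let $J(u,v)=D_T(P^{u,v},P)$, which is Lipschitz for the total variation on $\Om$. Answering $\beta$ with $\alpha_k=-\beta_k$ shows that $\underline J=0$. Answering $\alpha$ with $\beta_k=\operatorname{sgn}\alpha_k$ gives $1\le|u_t+v_t|\le2$. Then $\int_0^T(u_t+v_t)dW_t$ has mean $0$ under $P$ and mean at least $T$ under $P^{u,v}$, while its second moments are bounded by a constant. So $T\le CD_T(P^{u,v},P)^{1/2}$, and $\overline J>0$.
\end{example}

\section{The particle approximation}\label{sec-particles}

In this section the coefficients depend on the path only through its current position, and we write them as functions of $x\in\R^d$. We assume:
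\begin{itemize}
\item[(C1)] $\sigma(t,x)$ and $\sigma^{-1}(t,x)$ are bounded, and $\sigma$ is uniformly Lipschitz in $x$ and uniformly H\"older continuous in $t$.
\item[(C2)] There is a bounded Borel function $\kappa:[0,T]\times\R^d\times\R^d\to\R^m$ such that, with $\kappa_t\mu(x):=\int\kappa(t,x,y)\mu(dy)$,
$$
(f,h)(t,x,\mu,u,v)=(\bar f,\bar h)(t,x,\kappa_t\mu(x),u,v),\qquad g(x,\mu)=\bar g(x,\kappa_T\mu(x)).
$$
The functions $\bar f,\bar h,\bar g$ are bounded and Borel, uniformly Lipschitz in the variable $\kappa_t\mu(x)\in\R^m$, and continuous in $(u,v)$.
\end{itemize}
These imply (A) and (B1)--(B3). Let $K$ be a common bound for $|\kappa|,|\theta|,|h|,|g|$ and for the Lipschitz constants of $\theta,h,g$, both in $\kappa_t\mu(x)$ and in $\mu$.

The $N$-particle game is played on $(\Om^N,P^{\otimes N})$, with coordinates $X^i$, Brownian motions $W^i$ and empirical measure $\mu^N_t:=\frac1N\sum_i\delta_{X^i_t}$. The controls $\mathbf u=(u^i)$ and $\mathbf v=(v^i)$ are progressively measurable for the filtration of all the particles. Under the corresponding Girsanov measure, $X^i$ has drift $f(t,X^i_t,\mu^N_t,u^i_t,v^i_t)$. The payoff $J^N(\mathbf u,\mathbf v)$ is the expectation of
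$$
\Theta^N:=\frac1N\sum_{i=1}^N\Big(\int_0^Th(t,X^i_t,\mu^N_t,u^i_t,v^i_t)dt+g(X^i_T,\mu^N_T)\Big).
$$
This game is of the type considered in \cite{HL}. Under (I) it has a saddle-point $(\mathbf u^*,\mathbf v^*)$, and its value is $Y^N_0$, where
$$
-dY^N_t=\frac1N\sum_iH(t,X^i_t,\mu^N_t,NZ^{N,i}_t)dt-\sum_iZ^{N,i}_tdW^i_t,\qquad Y^N_T=\la\mu^N_T,g(\cdot,\mu^N_T)\ra.
$$

\begin{theorem}[Rate of convergence]\label{thm-rate}
Assume (C1), (C2) and (I). There is a constant $C$, depending only on $K,T,d,m$ and $\sigma$, such that
$$
|Y^N_0-J^*|\le CN^{-1/2}\qquad\text{for all }N\ge1.
$$
\end{theorem}

The rate cannot be improved. In the setting of the two examples above, take $J=|m(u,v)|$. Then $J^*=0$, while $Y^N_0=E^{\otimes N}|\frac1N\sum_i\operatorname{sgn}X^i_T|\ge(3N)^{-1/2}$. Adding uncontrolled coordinates gives the same in every dimension.

We recall some classical consequences of (C1), see \cite[Chapter 6]{Fr75}. The driftless diffusion has a transition density $p(s,x;t,y)$, with transition operators $\sP_{s,t}$. Both $p$ and $q:=\sigma^\dagger(s,x)\nabla_xp$ are continuous on $\{s<t\}$, and
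$$
p+(t-s)^{1/2}|q|\le C(t-s)^{-d/2}e^{-|x-y|^2/(C(t-s))}.
$$
Let $\sG_{s,t}$ and $|\sG|_{s,t}$ be the integral operators with kernels $q$ and $|q|$. Their norms on bounded functions are at most $c_0(t-s)^{-1/2}$, for a constant $c_0$.

The $j$-th iterate of the operator $y\mapsto b\int_t^T(s-t)^{-1/2}y(s)ds$ maps $(T-t)^{-1/2}$ to a function bounded by $C^j(j!)^{-1/2}(T-t)^{-1/2}$. Volterra equations with this singularity are therefore solved by iteration in the class of functions which are $O((T-t)^{-1/2})$, and Gronwall's inequality holds in this class.

\subsection{Controlled particles and independent samples}
Let $\mathsf e_1,\dots,\mathsf e_N$ be independent symmetric signs. For a bounded family $\phi=(\phi(\omega,\cdot))_\omega$ of real functions on $\R^d$, its Rademacher complexity is
$$
\Rad(\phi):=\sup_{y_1,\dots,y_N}E_{\mathsf e}\sup_\omega\Big|\sum_{i=1}^N\mathsf e_i\phi(\omega,y_i)\Big|.
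$$
For vector-valued families we add the complexities of the components. Below, $\omega$ ranges over a standard Borel space and the families are jointly Borel. The suprema are then upper semianalytic, hence universally measurable. Clearly $\Rad$ is subadditive, and it does not increase when each $\phi(\omega,\cdot)$ is replaced by an average of members of the family.

\begin{lemma}\label{lem-rad}
\begin{itemize}
\item[$(i)$] If $\phi(\omega,\cdot)=\int e(\omega,y)\cdot k(\cdot,y)\varrho(dy)$, with $|e|\le1$, $|k|\le K$ and a fixed finite measure $\varrho$, then $\Rad(\phi)\le K\varrho(\R^d)\sqrt N$.
\item[$(ii)$] For real-valued $\phi$, $\Rad(\sG_{s,t}\phi)\le d\,c_0(t-s)^{-1/2}\Rad(\phi)$.
\item[$(iii)$] If $\Psi(x,\cdot)$ is real-valued and $L$-Lipschitz for each $x$, then
$$
\Rad\big(\Psi(\cdot,\phi)\big)\le2\sqrt2L\,\Rad(\phi)+\sqrt N\sup_x|\Psi(x,0)|.
$$
\end{itemize}
\end{lemma}

\begin{proof}
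$(i)$ The supremum over $\omega$ is at most $\int|\sum_i\mathsf e_ik(y_i,y)|\varrho(dy)$, and the integrand has mean at most $K\sqrt N$.

$(ii)$ Each component of $\sG_{s,t}\phi(\omega,y_i)$ equals $c_0(t-s)^{-1/2}$ times the mean of $b_i\phi(\omega,Y_i)$. Here $(b_i,Y_i)$ is a random pair, with $|b_i|\le1$, whose law does not depend on $\omega$. Apply Jensen's inequality. The quantity $E_{\mathsf e}\sup_\omega|\sum_i\mathsf e_ib_i\phi(\omega,Y_i)|$ is convex in $b\in[-1,1]^N$, and at the vertices it is at most $\Rad(\phi)$.

$(iii)$ Maurer's inequality \cite{Ma} states that, for $L$-Lipschitz functions $\Psi_i$ on a Euclidean space and independent signs $\mathsf e_{il}$,
$$
E\sup_\omega\sum_i\mathsf e_i\Psi_i(\phi(\omega,y_i))\le\sqrt2L\,E\sup_\omega\sum_{i,l}\mathsf e_{il}\phi^l(\omega,y_i).
$$
Adjoin the zero function to the family and apply this to $\Psi_i=\pm(\Psi(y_i,\cdot)-\Psi(y_i,0))$.
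\end{proof}

Consider now, on any filtered space, processes
\begin{equation}\label{general}
dX^i_t=\sigma(t,X^i_t)(\theta^i_tdt+dB^i_t),\qquad X^i_0=\xi,\qquad|\theta^i_t|\le K,\qquad1\le i\le N.
\end{equation}
The $B^i$ are independent Brownian motions of the common filtration, and the $\theta^i$ are arbitrary progressively measurable processes. For each outcome and each $t>0$, define a signed measure $M^i_t$ by
\begin{equation}\label{defM}
M^i_t(\varphi):=\varphi(X^i_t)-\sP_{0,t}\varphi(\xi)-\int_0^t\theta^i_s\cdot\sG_{s,t}\varphi(X^i_s)ds.
\end{equation}
Let $\varphi$ be deterministic, bounded and Borel. As $s\uparrow t$, $\sP_{s,t}\varphi(X^i_s)\to\varphi(X^i_t)$ a.s., by martingale convergence under the equivalent driftless measure. It\^o's formula then gives $M^i_t(\varphi)=\int_0^t\sG_{s,t}\varphi(X^i_s)dB^i_s$. This is the terminal value of a bounded martingale, and the martingales with different indices are orthogonal. Consequently, for every non-empty set $S$ of indices,
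\begin{equation}\label{orth}
E\Big[\prod_{i\in S}M^i_{s_i}(\varphi_i)\Big]=0\qquad\text{for all times }s_i\text{ and bounded Borel }\varphi_i.
\end{equation}

\begin{lemma}\label{lem-dom}
There are a constant $c_1\ge2$ and a Borel family of probabilities $(\rho_t)_{0<t\le T}$, depending only on $K,T,\sigma,\xi$, with the following property. For every system \eqref{general} and every $t$, there are random probabilities $\Lambda^i$ on $\R^d$ such that
$$
\delta_{X^i_t}\le c_1\Lambda^i,\qquad|M^i_t|\le c_1\Lambda^i.
$$
Moreover, suppose that, given the system, the pairs $(Y_i,\mathsf e_i)\in\R^d\times\{\pm1\}$ are drawn independently, with
\begin{equation}\label{ghost}
\operatorname{Prob}(Y_i\in dy,\ \mathsf e_i=\pm1)=\tfrac12\big(\Lambda^i\pm c_1^{-1}M^i_t\big)(dy).
\end{equation}
Then, unconditionally, the $Y_i$ and $\mathsf e_i$ are all independent, the $Y_i$ have law $\rho_t$, and the $\mathsf e_i$ are symmetric signs. The constant $c_1$ does not depend on $\xi$.
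\end{lemma}

\begin{proof}
Solving a Volterra equation by iteration, we obtain positive kernels $S_s$, $s<t$, of norm at most $C(t-s)^{-1/2}$, such that
$$
S_s=2K|\sG|_{s,t}+K\int_s^t|\sG|_{s,r}S_r\,dr.
$$
Define
\begin{equation}\label{Ltilde}
\tilde\Lambda^i(\varphi):=2\sP_{0,t}\varphi(\xi)+\int_0^t\sP_{0,r}S_r\varphi(\xi)dr+M^i_t(\varphi)+\int_0^tM^i_r(S_r\varphi)dr.
\end{equation}
By \eqref{defM} and Fubini's theorem,
$$
\tilde\Lambda^i(\varphi)=\sP_{0,t}\varphi(\xi)+\varphi(X^i_t)+\int_0^t\Big[S_s\varphi-\theta^i_s\cdot\Big(\sG_{s,t}\varphi+\int_s^t\sG_{s,r}S_r\varphi\,dr\Big)\Big](X^i_s)ds.
$$
For $\varphi\ge0$, the square bracket lies between $K|\sG|_{s,t}\varphi$ and $2S_s\varphi$. Thus $\tilde\Lambda^i$ is a positive measure which dominates both $\delta_{X^i_t}$ and $|M^i_t|$. Its mass is bounded by a constant $c_1$. Set
$$
\Lambda^i:=c_1^{-1}\tilde\Lambda^i+\big(1-c_1^{-1}\tilde\Lambda^i(1)\big)\delta_\xi.
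$$
By \eqref{Ltilde}, $\Lambda^i(\varphi)$ is the sum of a deterministic term $\rho_t(\varphi)$, which does not involve the drifts, and of terms which are linear in $(M^i_r)_{r\le t}$. In particular $\rho_t=E[\Lambda^i]$ is a probability.

Let $\psi_1,\dots,\psi_N$ be bounded Borel functions on $\R^d\times\{\pm1\}$. The integral of $\psi_i$ against \eqref{ghost} is $\frac12\rho_t(\psi_i(\cdot,1)+\psi_i(\cdot,-1))$ plus terms linear in $(M^i_r)_{r\le t}$. Multiply over $i$ and take expectations. By \eqref{orth}, only the product of the deterministic terms remains.
\end{proof}

Taking expectations in $\delta_{X^i_t}\le c_1\Lambda^i$ shows in particular that
\begin{equation}\label{dom}
P^{u,v}_t\le c_1\rho_t\qquad\text{for all }u,v.
\end{equation}
In the next proposition, $\phi$ and $\nu$ may depend on the particles in any way.

\begin{proposition}\label{prop-sample}
Consider a system \eqref{general} on a standard Borel space, and fix $t\in(0,T]$.
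\begin{itemize}
\item[$(i)$] For every bounded, jointly Borel random function $\phi$,
$$
E\Big|\sum_iM^i_t(\phi)\Big|\le c_1\Rad(\phi).
$$
\item[$(ii)$] Let $\nu$ be a random probability with $\nu\le c_1\rho_t$, and put $\Delta:=\kappa_t\mu^N_t-\kappa_t\nu$. Then
$$
E\la\mu^N_t,|\Delta|\ra\le2c_1E\la\rho_t,|\Delta|\ra+CN^{-1/2}.
$$
\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ By \eqref{ghost}, $\sum_iM^i_t(\phi)$ is $c_1$ times the conditional mean of $\sum_i\mathsf e_i\phi(\omega,Y_i)$ given the outcome $\omega$. Bound this sum by its supremum over $\omega$ and use Lemma \ref{lem-dom}.

$(ii)$ Since $\delta_{X^i_t}\le c_1\Lambda^i$, we can draw pairs $(Y_i,\tau_i)$, independent given $\omega$, such that $Y_i$ has law $\Lambda^i$, $\tau_i$ is Bernoulli with mean $1/c_1$, and $Y_i=X^i_t$ when $\tau_i=1$. Unconditionally the $Y_i$ are independent with law $\rho_t$. Let $S$ be a uniformly distributed subset of $\{1,\dots,N\}$, independent of everything else, and put
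$$
\tilde\Delta:=\frac{2c_1}N\sum_{j\in S}\tau_j\kappa(t,\cdot,Y_j)-\kappa_t\nu.
$$
Given $\omega$, the weights $2c_1\tau_j\mathbf 1_{\{j\in S\}}$ are independent, with mean one and variance at most $2c_1$. Hence
\begin{equation}\label{thin}
E\big[|\tilde\Delta(x)-\Delta(x)|\,\big|\,\omega\big]\le CN^{-1/2}\qquad\text{for every }x.
\end{equation}
The weights $2c_1\tau_i\mathbf 1_{\{i\notin S\}}$ also have conditional mean one, and they are bounded. Therefore
\begin{equation}\label{split}
E\la\mu^N_t,|\Delta|\ra=\frac{2c_1}NE\sum_{i\notin S}\tau_i|\Delta(X^i_t)|\le\frac{2c_1}NE\sum_{i\notin S}|\tilde\Delta(Y_i)|+CN^{-1/2}.
\end{equation}

Now condition on $S$ and on $(Y_j)_{j\in S}$. The points $(Y_i)_{i\notin S}$ remain independent with law $\rho_t$. The function $\tilde\Delta$ belongs to the class
$$
\mathcal W:=\Big\{\frac{2c_1}N\sum_{j\in S}s_j\kappa(t,\cdot,Y_j)-\int\kappa(t,\cdot,y)e(y)\rho_t(dy):\ 0\le s_j\le1,\ 0\le e\le c_1\Big\}.
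$$
This class is fixed by the conditioning and is separable for the uniform norm. By Lemma \ref{lem-rad}$(i)$ and $(iii)$, the complexity of $\{|\phi|:\phi\in\mathcal W\}$ on at most $N$ points is bounded by $C\sqrt N$. The symmetrization inequality gives
$$
E\sup_{\phi\in\mathcal W}\sum_{i\notin S}\big(|\phi(Y_i)|-\la\rho_t,|\phi|\ra\big)\le C\sqrt N.
$$
So \eqref{split} is at most $2c_1E\la\rho_t,|\tilde\Delta|\ra+CN^{-1/2}$. We conclude by \eqref{thin}.
\end{proof}

\subsection{The rate of convergence}

\begin{proof}[Proof of Theorem \ref{thm-rate}]
We prove that $Y^N_0\le J^*+CN^{-1/2}$. The reverse bound follows by exchanging the players and changing the signs of $h$ and $g$, which preserves the assumptions. Fix $N$ and $\e\in(0,1)$. The constants $C$ depend on neither.

\emph{Step 1: the set of forecasts.} Let $K_1:=K+2c_1K^2$, and let $\ell(t)\le C(T-t)^{-1/2}$ be the solution of
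$$
\ell(t)=c_0K_1\Big((T-t)^{-1/2}+\int_t^T(s-t)^{-1/2}(1+\ell(s))ds\Big).
$$
Let $\mathcal K$ be the set of all vector fields
\begin{equation}\label{zeta}
\zeta_t=\sG_{t,T}\psi+\int_t^T\sG_{t,s}F_s\,ds,
\end{equation}
where $\psi$ and $F$ are Borel, $|\psi|\le K_1$ and $|F_s|\le K_1(1+\ell(s))$. They satisfy $|\zeta_t|\le\ell(t)$. By the continuity of $q$ and its Gaussian bound, the maps
$$
(t,x)\mapsto q(t,x;T,\cdot)\in L^1(dy),\qquad(t,x)\mapsto\mathbf 1_{\{s>t\}}(T-s)^{-1/2}q(t,x;s,y)\in L^1(ds\,dy)
$$
are continuous on $[0,T)\times\R^d$. Hence $\mathcal K$ is equicontinuous on compact subsets of $[0,T)\times\R^d$.

Choose $R$ such that every process of the form \eqref{general} satisfies $\operatorname{Prob}(|X^i_t|>R)\le\e$ for all $t$. Let $\mathbb X$ be the space of continuous vector fields on $\{|x|\le R\}$. Since $\ell$ is integrable, the restriction of $\mathcal K$ to this ball is totally bounded in $\mathbb B$. Take a finite $\e$-net $B$ of it, and let $A$ and $\delta$ be given by Lemma \ref{lem-cal}. We extend the elements of $A$ by zero outside the ball. By Lemma \ref{lem-compact} there is a partition with $|\pi|\le\delta$ and
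\begin{equation}\label{delay2}
\sum_k\int_{I_k}(1+\ell(t))\,d(P^{u,v}_t,P^{u,v}_{t_k})dt\le\e\qquad\text{for all }u,v.
\end{equation}

\emph{Step 2: two plays.} With a word $a\in A^n$ we associate, as before, a play of the mean-field game:
$$
v'_t:=\hat v(t,x_t,\nu_{t_k},a_k(t,x_t))\quad(t\in I_k),\qquad u':=u[v'],\qquad\nu_t:=P^{u',v'}_t.
$$
By Lemma \ref{lem-dpp}, $J(u',v')\le J^*+\e$. In the particle game the second player uses $\mathbf v^*$, and the first player uses
$$
u^i_t:=\hat u(t,X^i_t,\nu_{t_k},a_k(t,X^i_t)),\qquad t\in I_k.
$$
Let $Q^a$ be the resulting law on $\Om^N$. Its restriction to time $t_{k+1}$ depends only on $(a_0,\dots,a_k)$. We write $\theta^i_t,h^i_t$ and $\theta'_t,h'_t$ for the coefficients along the two plays.

On $A^n\times\Om^N$, let $\G_k$ be generated by $a_0,\dots,a_{k-1}$ and by the paths up to $t_k$. Given Borel kernels $p_k$, we define a probability $\bP$ as follows. At time $t_k$, draw $a_k$ from the $\G_k$-measurable law $p_k$. Then continue the paths up to $t_{k+1}$ according to a fixed regular conditional distribution of $Q^a$. Composing these kernels defines $\bE_k$ at every point $\omega$.

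Under $\bP$ the particles form a system \eqref{general}, for the filtration generated by the paths and by the forecasts already drawn. The draws can be realized by independent uniform variables, and for each value of these variables $\mathbf u$ is an admissible control. Since $\mathbf v^*$ is part of a saddle-point,
\begin{equation}\label{lower}
\bE[\Theta^N]\ge Y^N_0.
\end{equation}

\emph{Step 3: the backward equation.} Put $\Delta_t:=\kappa_t\mu^N_t-\kappa_t\nu_t$ and, with $0/0:=0$,
$$
\varphi_t(y):=\int\frac{\Delta_t(x)}{|\Delta_t(x)|}\cdot\kappa(t,x,y)\rho_t(dx).
$$
Then $|\varphi_t|\le K$ and
\begin{equation}\label{dual}
\la\mu^N_t-\nu_t,\varphi_t\ra=\la\rho_t,|\Delta_t|\ra.
\end{equation}
We look for a random field $Z$, with $|Z_t|\le\ell(t)$, such that
\begin{equation}\label{field}
\begin{gathered}
\psi=g(\cdot,\nu_T)+2c_1K\varphi_T,\qquad F_t=H(t,\cdot,\nu_t,Z_t)+2c_1K(1+\ell(t))\varphi_t,\\
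Z_t=\bE_{k+1}[\zeta_t]\quad\text{for }t\in I_k,
\end{gathered}
\end{equation}
where $\zeta$ is given by \eqref{zeta}. The bound on $Z$ ensures that $\zeta\in\mathcal K$.

We construct $Z$ and the $p_k$ by backward induction. Once $p_{k+1},\dots,p_{n-1}$ and $Z$ on $[t_{k+1},T)$ are known, the equation on $I_k$ reads
$$
Z_t=\bE_{k+1}\Big[\sG_{t,T}\psi+\int_{t_{k+1}}^T\sG_{t,s}F_sds\Big]+\int_t^{t_{k+1}}\sG_{t,s}F_sds.
$$
For each $\omega$ this is a Volterra equation with a Lipschitz nonlinearity. Picard iteration from zero preserves the bound $\ell(t)$ and converges to a jointly Borel, $\G_{k+1}$-measurable solution. We then define $p_k$ by applying Lemma \ref{lem-fix} to the family
$$
\zeta^{b}:=\bE[Z\mathbf 1_{I_k}\,|\,\G_k,\ a_k=b],\qquad b\in A,
$$
restricted to the ball. This family is computed from $Q^a$ and does not involve $p_0,\dots,p_k$.

By construction $a_k$ is a.s.\ nearest to $\bE_k\zeta$ for $\|\cdot\|_k$. Lemma \ref{lem-cal} gives $\sum_k\bE\|Z-a_k\|_k\le4\e$. For $t\in I_k$ put
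$$
r_t(x):=K|Z_t(x)-a_k(t,x)|+K(1+\ell(t))d(\nu_t,\nu_{t_k}).
$$
By the choice of $R$ and by \eqref{delay2},
\begin{equation}\label{error2}
\bE\int_0^T\la\mu^N_t+\nu_t,r_t\ra dt\le C\e.
\end{equation}

\emph{Step 4: the complexity of the driver.} Lemma \ref{lem-rad}$(i)$ and \eqref{dom} give $\Rad(\varphi_t)+\Rad(\kappa_t\nu_t)\le C\sqrt N$. By (C2), $H(t,x,\nu_t,z)$ is a function of $(t,x,\kappa_t\nu_t(x),z)$. On $\{|z|\le\ell(t)\}$ this function is Lipschitz in the pair $((1+\ell(t))\kappa_t\nu_t(x),z)$, with constant $\sqrt2K$. We extend it to all $z$ by projecting on that ball. Lemma \ref{lem-rad}$(iii)$ then yields
$$
\Rad(\psi)\le C\sqrt N,\qquad\Rad(F_t)\le C\,\Rad(Z_t)+C(1+\ell(t))\sqrt N.
$$
Conditional expectation is an averaging operation. So \eqref{zeta}, \eqref{field} and Lemma \ref{lem-rad}$(ii)$ give
$$
\Rad(Z_t)\le C(T-t)^{-1/2}\Rad(\psi)+C\int_t^T(s-t)^{-1/2}\Rad(F_s)ds.
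$$
We know a priori that $\Rad(Z_t)\le dN\ell(t)$. Gronwall's inequality therefore applies and gives $\Rad(F_t)\le C(T-t)^{-1/2}\sqrt N$. By Proposition \ref{prop-sample}$(i)$, the variable
$$
\mathcal N:=\frac1N\sum_i\Big(M^i_T(\psi)+\int_0^TM^i_t(F_t)dt\Big)
$$
satisfies
\begin{equation}\label{noise}
\bE|\mathcal N|\le CN^{-1/2}.
\end{equation}

\emph{Step 5: comparison of the payoffs.} Let $y:=\sP_{0,T}\psi(\xi)+\int_0^T\sP_{0,t}F_t(\xi)dt$. By \eqref{defM} and Fubini's theorem, for every $\omega$,
$$
\la\mu^N_T,\psi\ra+\int_0^T\la\mu^N_t,F_t\ra dt=y+\frac1N\sum_i\int_0^T\theta^i_t\cdot\zeta_t(X^i_t)dt+\mathcal N.
$$
With $\omega$ frozen, $\psi$ and $F$ are deterministic for the mean-field play. The corresponding martingale terms have mean zero, so
$$
\la\nu_T,\psi\ra+\int_0^T\la\nu_t,F_t\ra dt=y+E^{u',v'}\int_0^T\theta'_t\cdot\zeta_t(x_t)dt.
$$
For $t\in I_k$, the pairs $(\theta^i_t,X^i_t)$ and the law of $(\theta'_t,x_t)$ are $\G_{k+1}$-measurable. Under $\bE$ we may thus replace $\zeta$ by $Z$ in both identities. Next, \eqref{approx-saddle} and (C2) give
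\begin{align*}
\theta^i_t\cdot Z_t(X^i_t)+h^i_t&\le\big[H(t,\cdot,\nu_t,Z_t)+2r_t+K(1+\ell(t))|\Delta_t|\big](X^i_t),\\
\theta'_t\cdot Z_t(x_t)+h'_t&\ge\big[H(t,\cdot,\nu_t,Z_t)-2r_t\big](x_t),
\end{align*}
and $g(\cdot,\mu^N_T)\le g(\cdot,\nu_T)+K|\Delta_T|$. Subtract the two identities, and use these inequalities together with \eqref{dual}, \eqref{field} and \eqref{error2}. With
$$
\Upsilon_t:=\bE\big[\la\mu^N_t,|\Delta_t|\ra-2c_1\la\rho_t,|\Delta_t|\ra\big],
$$
we obtain
$$
\bE[\Theta^N-J(u',v')]\le K\Upsilon_T+K\int_0^T(1+\ell(t))\Upsilon_tdt+\bE[\mathcal N]+C\e.
$$
By \eqref{dom} and Proposition \ref{prop-sample}$(ii)$, $\Upsilon_t\le CN^{-1/2}$. Combining this with \eqref{noise}, \eqref{lower} and $J(u',v')\le J^*+\e$, we arrive at
$$
Y^N_0\le J^*+CN^{-1/2}+C\e.
$$
Letting $\e\to0$ completes the proof.
\end{proof}

\noindent{\bf Final remark.} When $V$ is a single point, (I) is automatic and $J^*=\inf_{u\in\U}J(u)$. Theorem \ref{thm-rate} then gives the rate $N^{-1/2}$ for the control problem under (C1) and (C2), with no convexity assumption. Two questions are not settled here. Theorem \ref{thm-value} provides $\e$-optimal strategies, and we do not claim that optimal ones exist. The proof of Theorem \ref{thm-rate} uses the gradient bound for the transition density, and it does not cover path-dependent coefficients.

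\begin{thebibliography}{CDJM24}

\bibitem[Av19]{Av} Y. Averboukh, \emph{Krasovskii--Subbotin approach to mean field type differential games}, Dyn. Games Appl. 9 (2019), 573--593.

\bibitem[BM02]{BM} P. L. Bartlett and S. Mendelson, \emph{Rademacher and Gaussian complexities: risk bounds and structural results}, J. Mach. Learn. Res. 3 (2002), 463--482.

\bibitem[BCC23]{BCC} E. Bayraktar, A. Cecchin and P. Chakraborty, \emph{Mean field control and finite agent approximation for regime-switching jump diffusions}, Appl. Math. Optim. 88 (2023).

\bibitem[BEZ24]{BEZ} E. Bayraktar, I. Ekren and X. Zhang, \emph{Convergence rate of particle system for second-order PDEs on Wasserstein space}, arXiv:2408.06013.

\bibitem[CDJS23]{CDJS} P. Cardaliaguet, S. Daudin, J. Jackson and P. E. Souganidis, \emph{An algebraic convergence rate for the optimal control of McKean--Vlasov dynamics}, SIAM J. Control Optim. 61 (2023), 3341--3369.

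\bibitem[CDJM24]{CDJM} A. Cecchin, S. Daudin, J. Jackson and M. Martini, \emph{Quantitative convergence for mean field control with common noise and degenerate idiosyncratic noise}, arXiv:2409.14053.

\bibitem[CP19]{CP} A. Cosso and H. Pham, \emph{Zero-sum stochastic differential games of generalized McKean--Vlasov type}, J. Math. Pures Appl. 129 (2019), 180--212.

\bibitem[DDJ24]{DDJ} S. Daudin, F. Delarue and J. Jackson, \emph{On the optimal rate for the convergence problem in mean field control}, J. Funct. Anal. 287 (2024), 110660.

\bibitem[DJS23]{DJS} S. Daudin, J. Jackson and B. Seeger, \emph{Well-posedness of Hamilton--Jacobi equations in the Wasserstein space: non-convex Hamiltonians and common noise}, arXiv:2312.02324.

\bibitem[DR14]{DR} A. Debussche and M. Romito, \emph{Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise}, Probab. Theory Related Fields 158 (2014), 575--596.

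\bibitem[DH16]{DH} B. Djehiche and S. Hamad\`ene, \emph{Optimal control and zero-sum stochastic differential game problems of mean-field type}, arXiv:1603.06071.

\bibitem[Ev10]{Ev} L. C. Evans, \emph{Adjoint and compensated compactness methods for Hamilton--Jacobi PDE}, Arch. Ration. Mech. Anal. 197 (2010), 1053--1088.

\bibitem[FV98]{FV} D. P. Foster and R. V. Vohra, \emph{Asymptotic calibration}, Biometrika 85 (1998), 379--390.

\bibitem[FP10]{FP} N. Fournier and J. Printems, \emph{Absolute continuity for some one-dimensional processes}, Bernoulli 16 (2010), 343--360.

\bibitem[Fr71]{Fr71} A. Friedman, \emph{Differential Games}, Wiley, 1971.

\bibitem[Fr75]{Fr75} A. Friedman, \emph{Stochastic Differential Equations and Applications}, Vol. 1, Academic Press, 1975.

\bibitem[HRS24]{HRS} N. Haghtalab, T. Roughgarden and A. Shetty, \emph{Smoothed analysis with adaptive adversaries}, J. ACM 71 (2024).

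\bibitem[HL95]{HL} S. Hamad\`ene and J.-P. Lepeltier, \emph{Backward equations, stochastic control and zero-sum stochastic differential games}, Stochastics Stochastics Rep. 54 (1995), 221--231.

\bibitem[JW16]{JW} P.-E. Jabin and Z. Wang, \emph{Mean field limit and propagation of chaos for Vlasov systems with bounded forces}, J. Funct. Anal. 271 (2016), 3588--3627.

\bibitem[KF08]{KF} S. M. Kakade and D. P. Foster, \emph{Deterministic calibration and Nash equilibrium}, J. Comput. System Sci. 74 (2008), 115--130.

\bibitem[KS88]{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem[La17]{La17} D. Lacker, \emph{Limit theory for controlled McKean--Vlasov dynamics}, SIAM J. Control Optim. 55 (2017), 1641--1672.

\bibitem[La18]{La18} D. Lacker, \emph{On a strong form of propagation of chaos for McKean--Vlasov equations}, Electron. Commun. Probab. 23 (2018).

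\bibitem[LM16]{LM} J. Li and H. Min, \emph{Weak solutions of mean-field stochastic differential equations and application to zero-sum stochastic differential games}, SIAM J. Control Optim. 54 (2016), 1826--1858.

\bibitem[Ma16]{Ma} A. Maurer, \emph{A vector-contraction inequality for Rademacher complexities}, Algorithmic Learning Theory, Lecture Notes in Comput. Sci. 9925, Springer, 2016, 3--17.

\bibitem[Mu26]{Mu} S. Munoz, \emph{The optimal rate of convergence in mean field control via recoupled shadow flows}, arXiv:2607.11062.

\bibitem[Pe14]{Pe} V. Perchet, \emph{Approachability, regret and calibration: implications and equivalences}, J. Dyn. Games 1 (2014), 181--254.

\bibitem[RV07]{RV} M. Rudelson and R. Vershynin, \emph{Sampling from large matrices: an approach through geometric functional analysis}, J. ACM 54 (2007).

\end{thebibliography}

\end{document}
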